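# The Trade-off between Prediction and Forest Selection in the Bayesian Chow-Liu Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian Chow-Liu algorithm (Suzuki 2012) codes each variable and each pair of variables by a Bayesian measure, and builds a forest from the differences of the code lengths. We ask how much other measures can improve the forest. Let $N\ge3$ variables take values in $[0,1]^d$, with an $s$-Hölder joint density ($0<s\le1$) that lies between $1/2$ and $2$ and need not factor over a forest. Put $\alpha=s/d$. If the measures predict the $n$-th example with worst-case Kullback-Leibler risk at most $r$, then, whatever the priors, the worst-case expected excess divergence of the chosen forest is at least of order $(nr)^{-\alpha}+n^{-1/2}$. This holds for $r$ from the optimal order $n^{-\alpha/(1+\alpha)}$ up to $(\log n)^{-2}$, and explicit priors depending on $n$ and $r$ attain the bound. Thus, for $\alpha<1$, the best forests require measures that predict polynomially worse than is possible. For $\alpha<1/2$, all measures with vanishing worst-case risk are polynomially inferior to other edge weights. For priors that do not depend on $n$, we obtain corresponding lower bounds in terms of total redundancy, valid at a constant fraction of the sample sizes.

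## 1 Introduction

When the dependencies among many attributes must be learned from data, a forest is often used as a tractable approximation. The best forest in Kullback-Leibler (K-L) divergence maximizes the sum of the mutual informations over its edges, and it can be found greedily (Chow and Liu 1968). What remains is to estimate these edge weights from $n$ examples.

The minimum description length principle suggests a way to do so (Suzuki 1993). One codes each variable $i$ by a measure $g_i^n$ and each pair by a measure $g_{ij}^n$, and uses the saving per example,
$$J(i,j)=\frac1n\log\frac{g_{ij}^n}{g_i^n\,g_j^n},$$
as the weight. (Suzuki 2012) carried this beyond finite alphabets with the histogram mixtures of (Ryabko 2009), and proved consistency without a rate. That proof uses only the fact that the measures compress well, so one might expect better compression to give better forests (Section 2).

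The purpose of this paper is to prove a bound in the opposite direction that holds for all priors. We consider $N\ge3$ variables in $[0,1]^d$ whose joint density is $s$-Hölder, $0<s\le1$, and lies between $1/2$ and $2$. We write $\alpha=s/d$. The *loss* is the worst-case expected amount by which the divergence of the chosen forest exceeds that of the best forest. The *risk* is the worst-case expected excess code length for the $n$-th example, given the others. We show that the smallest loss of Bayesian measures with risk at most $r$ is of exact order
$$(nr)^{-\alpha}+n^{-1/2}\qquad\text{for}\quad Cn^{-\alpha/(1+\alpha)}\le r\le(\log n)^{-2},$$
where the priors may depend on $n$ and $r$ (Theorem 1). For priors fixed in advance, total redundancy takes the place of $nr$ in the lower bound, at a constant fraction of the sample sizes (Theorem 2). In particular, Suzuki's measures with dyadic histograms and ordinary weights have loss exponent $\alpha/(1+\alpha)$, and no fixed priors with the same redundancy exponent do better.

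Much is known about estimating such functionals when no code is required. (Birgé and Massart 1995) gave minimax lower bounds and corrected plug-in estimators for integral functionals of a density. (Kandasamy et al. 2015) gave corrected estimators of multivariate information quantities, and (Han et al. 2020) found the minimax rate for entropy when the density may vanish. (Liu et al. 2011) bounded the loss of forests built from kernel estimates. Minimax lower bounds cannot give our result, because they apply equally to estimators that beat our bound.

It is also known that particular methods need undersmoothing. (Goldstein and Messer 1992) used it for kernel plug-in estimators, and (McGrath and Mukherjee 2022) proved that prediction-optimal tuning is suboptimal for several wavelet estimators of a conditional covariance. On the Bayesian side, (Castillo and Rousseau 2015) exhibited bias in functionals under specific priors, and (Jiao et al. 2017) proved that Dirichlet priors give suboptimal entropy estimates on large alphabets. (Bickel and Ritov 2003) showed that no rate-optimal density estimator can be plugged efficiently into a very large family of linear functionals at once. To our knowledge, no earlier result relates the predictive risk of an arbitrary prior to the accuracy of its marginal likelihood as an estimator of information.

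Our lower bound uses only that the code length does not depend on the order of the examples. Replacing one example then changes the code length by the logarithm of a ratio of two predictive densities, and small risk keeps these densities close to the truth. We pass from one sample to another by such replacements, so that the true difference $I(1,2)-I(1,3)$ of mutual informations rises while $J(1,2)-J(1,3)$ falls (Section 3). The ingredients we borrow are random bumps, as in (Birgé and Massart 1995), and the sequential coupling of (Marton 1986).

For the upper bound, we show that a known entropy estimator based on harmonic numbers (Grassberger 2003, Zhang 2012, Schürmann 2015) is, after a small change at empty cells, the code length of a Bayesian mixture up to an additive constant (Section 4). We combine the two bounds in Section 5, and list conclusions and open questions in Section 6.

## 2 The Chow-Liu Algorithm and Its Costs

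### 2.1 The Algorithm based on a Score

Fix $N\ge3$, $d\ge1$ and $0<s\le1$. Put $\alpha=s/d$, $V=\{1,\dots,N\}$ and $\mathcal X=[0,1]^d$. Let $\mathcal F$ be the set of densities $f$ on $\mathcal X^N$ such that
$$\tfrac12\le f\le2,\qquad |f(z)-f(z')|\le\|z-z'\|_\infty^s .$$
Every marginal $f_S$, $S\subseteq V$, satisfies the same conditions. The examples $Z_1,\dots,Z_n$ are i.i.d. with density $f$. Logarithms are natural. The positive constants $c,C$ may change from line to line and, unless we say otherwise, depend only on $N,d,s$.

A *score* $g$ assigns to each $S\subseteq V$ with $|S|\in\{1,2\}$ a function $g_S^n\ge0$ on $(\mathcal X^S)^n$ with integral at most one. We evaluate $g^n_S$ on the $S$-coordinates of the examples without marking this in the notation. The score is *symmetric* if each $g^n_S$ is invariant under permutations of the examples. It is *Bayesian* if
$$g_S^n(z_1,\dots,z_n)=\int\prod_{t=1}^np(z_t)\,\Pi_S(dp)$$
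for measures $\Pi_S$ of total mass at most one on densities. Bayesian scores are symmetric.

The algorithm outputs a forest $\hat E$ maximizing $\sum_{\{i,j\}\in E}J(i,j)$, with any measurable rule for ties. For a forest $E$, let $f_E=\prod_if_i\prod_{\{i,j\}\in E}f_{ij}/(f_if_j)$. Its excess divergence is
$$\Delta_f(E)=D(f\|f_E)-\min_{E'}D(f\|f_{E'})=\max_{E'}\sum_{E'}I(i,j)-\sum_EI(i,j),$$
where $E'$ ranges over forests. We define
$$\operatorname{loss}(g)=\sup_{f\in\mathcal F}\mathbb E_f\Delta_f(\hat E),\qquad \operatorname{err}(g)=\sup_{f\in\mathcal F}\max_{i\ne j}\mathbb E_f|J(i,j)-I(i,j)|.$$
Since $\hat E$ maximizes the sum of the $J(i,j)$, we have $\Delta_f(\hat E)\le\sum_{i<j}|J(i,j)-I(i,j)|$. Hence
$$\operatorname{loss}(g)\le N^2\operatorname{err}(g).\tag{1}$$

### 2.2 Risk and Redundancy

The predictive density of a score is
$$g_S(z\mid z^{n-1})=\frac{g_S^n(z^{n-1},z)}{\int g_S^n(z^{n-1},z')\,dz'} .$$
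The expected excess code lengths, for the last example and for the whole sample, are
$$r_n(f)=\sum_S\mathbb E_fD\big(f_S\,\|\,g_S(\cdot\mid Z^{n-1})\big),\qquad R_n(f)=\sum_SD(f_S^n\|g_S^n).$$
We set $r_n(f)=\infty$ if a denominator vanishes with positive probability. Thus, if $r_n(f)$ is finite for some $f\in\mathcal F$, all the $g_S^n$ are positive almost everywhere. The suprema of $r_n$ and $R_n$ over $\mathcal F$ are denoted by $\operatorname{risk}(g)$ and $\operatorname{red}(g)$. The smallest possible risk is of order $n^{-\alpha/(1+\alpha)}$, the minimax rate for densities in dimension $2d$ (Yang and Barron 1999).

If the same priors are used at all sample sizes up to $n$, the chain rule gives
$$\sum_{k=1}^nr_k(f)\le R_n(f).\tag{2}$$

### 2.3 The Upper Bound from Compression

We first quantify the consistency argument of (Suzuki 2012). Since $\mathbb E(\log(g_S^n/f_S^n))_+\le\mathbb E(g_S^n/f_S^n)\le1$, we have
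$$\mathbb E|\log(f_S^n/g_S^n)|\le D(f_S^n\|g_S^n)+2.\tag{3}$$
If each $g_S^n$ is replaced by $f_S^n$, then $J(i,j)$ becomes an average of bounded i.i.d. variables with mean $I(i,j)$. This proves the following.

**Proposition 1.** *Every score satisfies* $\operatorname{err}(g)\le\operatorname{red}(g)/n+Cn^{-1/2}$.

We shall often cut $\mathcal X^S$ into cubes of side $1/K$. We write $m=K^{2d}$ for the number of cubes when $|S|=2$. If $\bar f_S$ is the average of $f_S$ over each cube, then
$$\int f_S\log f_S-\int\bar f_S\log\bar f_S=D(f_S\|\bar f_S)\le\int\frac{(f_S-\bar f_S)^2}{\bar f_S}\le2m^{-\alpha}.\tag{4}$$

**Example 1.** Take the score of (Suzuki 2012) with dyadic cubes. Suppose that the mixture weights of level $k$, and of the pair of levels $(k,k)$, decay at most exponentially in $k$. On $M$ letters, the code of (Krichevsky and Trofimov 1981) is within $\frac{M-1}2\log n+\log M$ of the maximum likelihood code length. By (4), the redundancy is at most $C(nm^{-\alpha}+m\log n)$ for every dyadic $K$, where $C$ also depends on the weights. Taking $m$ of order $(n/\log n)^{1/(1+\alpha)}$ gives
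$$\operatorname{red}(g)\le Cn^{1/(1+\alpha)}(\log n)^{\alpha/(1+\alpha)},\qquad\operatorname{err}(g)\le C\Big(\frac{\log n}n\Big)^{\alpha/(1+\alpha)}.$$

**Example 2.** Suppose that fixed priors give positive mass to $U=\{p:D(f_S\|p)<\zeta\}$ for all $S$, all $f\in\mathcal F$ and all $\zeta\in(0,1)$. This is the usual K-L support condition, and it implies $\operatorname{red}(g)=o(n)$. Indeed, the argument for (3) gives $\int|\log p|\le C$ on $U$. Hence $D(f'_S\|p)\le C\zeta$ for $p\in U$ whenever $f'\in\mathcal F$ and $\|f'-f\|_\infty\le\zeta$. Jensen's inequality then gives $D(f_S'^{\,n}\|g_S^n)\le Cn\zeta-\log\Pi_S(U)$. Finitely many such balls cover $\mathcal F$, and $\zeta$ is arbitrary.

## 3 A Coupling that Reverses the Score

In this section we show that a symmetric score with risk much smaller than $m/n$ incurs a loss of order $m^{-\alpha}$. The precise conditions are collected in Proposition 2.

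### 3.1 Densities with Different Optimal Forests

Call $m=K^{2d}$ *admissible* if $K$ is a positive even integer. Consecutive admissible numbers have ratio at most $4^d$. Fix such an $m$, and put
$$b=\frac1{256},\qquad\kappa=\frac b{64},\qquad\delta=\frac b{16d}\,m^{-\alpha/2},\qquad\varepsilon=4^{-d-2}\delta^2 .$$

Write $z=(z^{(1)},\dots,z^{(N)})$, and let $x_i$ be the first coordinate of $z^{(i)}$. Put $\phi_i(z)=\sin(4\pi x_i)$ for $x_i\le1/2$, and $\phi_i(z)=0$ otherwise.

Cut the part $\{x_1\ge1/2,\ x_2\ge1/2\}$ of $\mathcal X^2$ into $m/4$ cubes $Q_a$ of side $1/K$. On $Q_a$, let $\psi_a$ be the product of $\sin(2\pi K\xi)$ over the $2d$ coordinates $\xi$ of $(z^{(1)},z^{(2)})$, and let $\psi_a=0$ elsewhere. Then $\int\psi_a^2=4^{-d}/m$, and $\psi_a$ integrates to zero in $z^{(1)}$ and in $z^{(2)}$.

For $b/2\le\beta\le3b/2$ and signs $\sigma_a\in\{-1,1\}$, define
$$h_\beta=1+2b\,\phi_2\phi_3+b\,\phi_1\phi_3+\beta\,\phi_1\phi_2,$$
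$$u=h_{b-\varepsilon},\qquad f_\sigma=h_{b-2\varepsilon}+\delta\sum_a\sigma_a\psi_a .$$
Compared with $u$, the density $f_\sigma$ has less coarse dependence between variables 1 and 2, but it has additional fine dependence.

The function $h_\beta$ has Lipschitz constant at most $36\pi b<1/2$. Over a distance $t$, the sum $\delta\sum_a\sigma_a\psi_a$ changes by at most
$$\delta\min(2,4\pi dKt)\le4\pi d\,\delta K^st^s\le t^s/2 .$$
So $h_\beta$ and $f_\sigma$ belong to $\mathcal F$. By convexity, so does
$$u_{\sigma,\tau}=(1-\tau)u+\tau f_\sigma,\qquad0\le\tau\le1 .$$

All these densities have uniform marginals for single variables, and all pairs outside the triangle $\{1,2,3\}$ are independent. Put
$$\Phi(t)=(1+t)\log(1+t)-t,\qquad\iota(\beta)=\int\Phi(\beta\phi_1\phi_2).$$
We have $1/2\le\Phi''\le2$ on $[-1/2,1]$ and $\int\phi_1^2\phi_2^2=1/16$. Thus, for $0\le\beta\le2b$,
$$\frac\beta{32}\le\iota'(\beta)=\int\phi_1\phi_2\log(1+\beta\phi_1\phi_2)\le\frac\beta8 .\tag{5}$$

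Under both $u$ and $f_\sigma$ we have $I(2,3)=\iota(2b)$ and $I(1,3)=\iota(b)$. Under $u$,
$$I(1,2)=\iota(b-\varepsilon)\le\iota(b)-\kappa\varepsilon .$$
Under $f_\sigma$, the coarse and fine terms have disjoint supports. The fine terms contribute between $\varepsilon$ and $4\varepsilon$ to $I(1,2)$, because $t^2/4\le\Phi(t)\le t^2$. By (5),
$$\iota(b)+\varepsilon/2\le I(1,2)\le\iota(b)+4\varepsilon\le\iota(2b).$$

A forest contains at most two edges of the triangle. Let $E_2=\{\{2,3\},\{1,2\}\}$ and $E_3=\{\{2,3\},\{1,3\}\}$. We have shown that
$$\Delta_u(E)\ge\kappa\varepsilon\ \text{ unless }E\supseteq E_3,\qquad\Delta_{f_\sigma}(E)\ge\kappa\varepsilon\ \text{ unless }E\supseteq E_2.\tag{6}$$

The same reasoning applies to $h_{b-t}$ and $h_{b+t}$, with $\kappa t$ in place of $\kappa\varepsilon$. Their K-L divergence is at most $t^2/2$. For $t=b/(2\sqrt n)$, Pinsker's inequality shows that their $n$-fold products are within $1/2$ in total variation. Any rule therefore misses the required pair of edges with probability at least $1/4$ under one of the two densities. This gives the parametric bound.

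**Lemma 1.** *Every rule that selects a forest from $n$ examples has loss at least $cn^{-1/2}$.*

### 3.2 Replacing the Examples One at a Time

Draw $\sigma$ uniformly, and then draw $Z'_1,\dots,Z'_n$ independently from $f_\sigma$. Given only $Z'_1,\dots,Z'_{t-1}$, the density of $Z'_t$ is $u+v_t$, where
$$v_t=-\varepsilon\phi_1\phi_2+\delta\sum_a\mu_{t,a}\psi_a,\qquad\mu_{t,a}=\mathbb E[\sigma_a\mid Z'_1,\dots,Z'_{t-1}].$$
We need two bounds on $v_t$.

On $Q_a$ we have $\phi_1=\phi_2=0$, so $f_\sigma=1+\delta\sigma_a\psi_a$ there. The likelihood thus factors over the signs, and
$$\mu_{t,a}=\tanh L_{t,a},\qquad L_{t,a}=\sum_{k<t}\operatorname{artanh}(\delta\psi_a(Z'_k)).$$
Given $\sigma$, the summands are i.i.d., bounded by $2\delta$, and nonzero with probability at most $1/m$. Their mean is at most $2\delta^2/m$ in absolute value, because $\psi_a$ is symmetrically distributed under Lebesgue measure.

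With $\omega=n\delta^2/m$, we obtain $\mathbb E\mu_{t,a}^2\le\min(1,4\omega+4\omega^2)\le8\omega$. Therefore
$$\mathbb E\|v_t\|_2^2\le\varepsilon^2+8\delta^2\omega\le C\varepsilon^2B^2,\qquad B:=1+\sqrt{n/m}.\tag{7}$$

For the second bound, suppose first that $m\le n$. Bernstein's inequality, applied given $\sigma$, shows that
$$|L_{t,a}|\le2\omega+C\delta\big(\sqrt{(n/m)\log n}+\log n\big)$$
except with probability $n^{-2}$. There are at most $n^2/4$ pairs $(t,a)$. Since $\min(1,2\omega)\le\sqrt{2\omega}$, all the $|\mu_{t,a}|$ are at most $C\delta B\log n$ with probability at least $3/4$.

Suppose instead that $m\ge n^{1+\eta}$ with $0<\eta<1$, and put $k=\lceil1/\eta\rceil+2$. The probability that some $Q_a$ receives $k$ or more examples is at most $m(n/m)^k\le n^{-\eta}$. If none does, then all the $|\mu_{t,a}|$ are at most $2k\delta$.

Recalling that $\delta^2$ is a constant multiple of $\varepsilon$, we have the following.

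**Lemma 2.** *The event $G=\{\max_t\|v_t\|_\infty\le\varepsilon A\}$ has probability at least $3/4$ in each of these cases:*

1. *$m\le n$ and $A=CB\log n$;*
2. *$m\ge n^{1+\eta}$ with $0<\eta<1$, $n\ge4^{1/\eta}$, and $A=C/\eta$.*

We now construct $Z'=(Z'_t)$ jointly with a second sample $Z=(Z_t)$. Given the first $t-1$ pairs, draw $(Z_t,Z'_t)$ from the maximal coupling of $u$ and $u+v_t$. On the event $Z_t\ne Z'_t$, the points $Z'_t$ and $Z_t$ then have subdensities $(v_t)_+$ and $(v_t)_-$, respectively.

The sample $Z'$ has the mixture law described above. Each $Z_t$ has conditional density $u$ whatever the earlier pairs are. Hence $Z$ is i.i.d. from $u$, and $(Z_{t+1},\dots,Z_n)$ is independent of the first $t$ pairs.

Let $\mathcal H_t$ be the $\sigma$-field generated by the first $t-1$ pairs and by $Z_{t+1},\dots,Z_n$. For every $\mathcal H_t$-measurable random function $\ell$, it follows that
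$$\mathbb E\big[\,|\ell(Z'_t)-\ell(Z_t)|\ \big|\ \mathcal H_t\big]\le\int|\ell|\,|v_t|.\tag{8}$$

### 3.3 The Change in the Description Length

Let $g$ be a symmetric score, and let
$$\bar r_n=\mathbb E_{\sigma,\tau}\,r_n(u_{\sigma,\tau}),$$
where $\sigma$ and $\tau\in[0,1]$ are independent and uniform. Note that $\bar r_n\le\operatorname{risk}(g)$, and that the averaging distribution depends on $m$ but not otherwise on $n$. Assume $\bar r_n<\infty$. Put
$$Y_t=(Z'_1,\dots,Z'_{t-1},Z_{t+1},\dots,Z_n),\qquad\ell_{S,t}=\log\frac{g_S(\cdot\mid Y_t)}{u_S}.$$

Replace $Z_t$ by $Z'_t$ for $t=1,\dots,n$ in turn. By symmetry, the $t$-th replacement multiplies $g_S^n$ by $g_S(Z'_t\mid Y_t)/g_S(Z_t\mid Y_t)$. Each intermediate sample has a density, so all terms are almost surely finite in the identity
$$\log\frac{g_S^n(Z')}{g_S^n(Z)}=\sum_t\log\frac{u_S(Z'_t)}{u_S(Z_t)}+\sum_t\big(\ell_{S,t}(Z'_t)-\ell_{S,t}(Z_t)\big).\tag{9}$$

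We first bound the second sum on $G$. This event is contained in $G_t=\{\|v_t\|_\infty\le\varepsilon A\}$, which belongs to $\mathcal H_t$. By (8),
$$\frac1n\,\mathbb E\Big[1_G\sum_t|\ell_{S,t}(Z'_t)-\ell_{S,t}(Z_t)|\Big]\le\frac1n\sum_t\mathbb E\Big[1_{G_t}\int|\ell_{S,t}|\,|v_t|\Big].\tag{10}$$

The samples $Y_t$ are not i.i.d., so the risk does not apply to them directly. It does apply after averaging over $t$. To see this, draw $\sigma$ and $\tau$ uniformly, and mark each of $n-1$ positions independently with probability $\tau$. Fill the marked positions from $f_\sigma$ and the others from $u$. This experiment can be read in two ways.

- Given $(\sigma,\tau)$, the sample is i.i.d. from $u_{\sigma,\tau}$.
- The number $T-1$ of marks is independent of $\sigma$, and it is uniform on $\{0,\dots,n-1\}$ because $\int_0^1\binom{n-1}k\tau^k(1-\tau)^{n-1-k}d\tau=1/n$. Given $T=t$, the sample listed with its marked examples first has the law of $Y_t$.

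The predictive density $q$ computed from this sample does not depend on the listing. Compute $v_T$ and $G_T$ from the marked examples. By the second reading, the right side of (10) equals
$$\mathbb E\Big[1_{G_T}\int|\log(q/u_S)|\,|v_T|\Big].$$
By the first reading, $\mathbb ED(p\|q)\le\bar r_n$, where $p=(u_{\sigma,\tau})_S$.

Write $\log(q/u_S)=\lambda+\log(p/u_S)$ with $\lambda=\log(q/p)$. The last term is at most $C\delta$ in absolute value. The elementary inequality $e^x-1-x\ge e^{-1}\min(x^2,|x|)$ gives
$$D(p\|q)=\int p\,(e^\lambda-1-\lambda)\ge\frac1{2e}\Big(\int_{|\lambda|\le1}\lambda^2+\int_{|\lambda|>1}|\lambda|\Big).$$
For $\log(p/u_S)$, and for $\lambda$ on $\{|\lambda|\le1\}$, we use the Cauchy-Schwarz inequality and (7). On $\{|\lambda|>1\}$ we use $|v_T|\le\varepsilon A$. Thus (10) is at most
$$C\varepsilon\big\{(\delta+\sqrt{\bar r_n})B+\bar r_nA\big\}.\tag{11}$$

Now apply (9) to the four terms of
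$$F=J(1,2)-J(1,3)=\frac1n\log\frac{g_{12}^n\,g_3^n}{g_{13}^n\,g_2^n}.$$
Since $u_2=u_3=1$, the first sums in (9) contribute $\frac1n\sum_t(w(Z'_t)-w(Z_t))$ to $F(Z')-F(Z)$, where $w=\log(u_{12}/u_{13})$. Given the earlier pairs, each summand has mean
$$\int v_tw=-\varepsilon\,\iota'(b-\varepsilon)\le-\kappa\varepsilon .$$
Here we used (5), that $v_t$ integrates to zero in $z^{(2)}$, and that $u_{12}=1$ on every $Q_a$. The fine dependence makes no contribution to this mean.

Each summand is bounded, and it is nonzero with probability at most $\mathbb E\|v_t\|_1\le C\varepsilon B$. The centered summands are martingale differences, so their average has variance at most $C\varepsilon B/n$. Combining this with (11), we get
$$F(Z')-F(Z)\le-\kappa\varepsilon+\Xi,\qquad\Xi\ge0,\qquad\mathbb E[1_G\,\Xi]\le C_1\varepsilon\Gamma,$$
where $C_1$ is a constant and
$$\Gamma=(\delta+\sqrt{\bar r_n})B+\bar r_nA+\sqrt{B/(n\varepsilon)} .$$

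Suppose that $\mathbb P(G)\ge3/4$ and $C_1\Gamma\le\kappa/4$. By Markov's inequality, $F(Z')<F(Z)$ with probability at least $1/2$.

If $\hat E(Z)\supseteq E_3$, then exchanging $\{1,3\}$ for $\{1,2\}$ gives another forest, so $F(Z)\le0$. Likewise, $\hat E(Z')\supseteq E_2$ implies $F(Z')\ge0$. These two inclusions cannot both hold when $F(Z')<F(Z)$. By (6),
$$\mathbb E_u\Delta_u(\hat E)+\mathbb E_\sigma\mathbb E_{f_\sigma}\Delta_{f_\sigma}(\hat E)\ge\kappa\varepsilon/2 ,$$
and therefore $\operatorname{loss}(g)\ge\kappa\varepsilon/4=cm^{-\alpha}$.

It remains to make $\Gamma$ small. Let $\theta\in(0,1)$, and suppose first that
$$m^{1+\alpha}\ge n/\theta,\qquad m\le\theta n,\qquad\bar r_n\le\min\{\theta m/n,\ 4(\log n)^{-2}\}.\tag{12}$$
Then $B\le2\sqrt{n/m}$, and both $\delta B$ and $\sqrt{\bar r_n}B$ are at most $C\sqrt\theta$. By the first case of Lemma 2,
$$\bar r_nA=C(\sqrt{\bar r_n}B)(\sqrt{\bar r_n}\log n)\le C\sqrt\theta .$$
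Since $\alpha\le1$, we also have $B/(n\varepsilon)\le C\sqrt{m/n}\le C\sqrt\theta$. Thus $\Gamma\le C\theta^{1/4}$.

Suppose instead that
$$\alpha\le1/2,\qquad0<\eta<1/2,\qquad n^{1+\eta}\le m\le n^{3/2},\qquad\bar r_n\le\theta\eta.\tag{13}$$
Then $B\le2$, $\delta\le Cn^{-\alpha/2}$ and $n\varepsilon\ge cn^{1/4}$. By the second case of Lemma 2, $\bar r_nA\le C\theta$. Thus $\Gamma\le C\sqrt\theta+o(1)$ as $n\to\infty$.

Choosing $\theta$ small enough completes the argument in both cases.

**Proposition 2.** *There are constants $\theta\in(0,1)$ and $c>0$ with the following property. Let $m$ be admissible and let $g$ be a symmetric score. If (12) holds, or if (13) holds and $n\ge n_0(\eta)$, then $\operatorname{loss}(g)\ge cm^{-\alpha}$.*

## 4 Estimation of Mutual Information by Harmonic Numbers

We now construct Bayesian scores that match Proposition 2.

### 4.1 The Measure

Let $H_k=1+\frac12+\dots+\frac1k$ and $H_0=0$, and let $\gamma$ be Euler's constant. We use the standard bounds
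$$\gamma+\log k\le H_k\le\gamma+\log k+\frac1{2k}\quad(k\ge1),\qquad H_k\le\gamma+\log(k+1)\quad(k\ge0).\tag{14}$$

We also use the following form of the Lévy-Khintchine theorem (Sato 1999, Theorems 8.1 and 25.17, with a suitable drift). If $\Lambda$ is a measure on $(-\infty,0)$ with $\int\min(1,y^2)\Lambda(dy)<\infty$, then some real random variable $Y$ satisfies
$$\log\mathbb Ee^{kY}=\int\{e^{ky}-1-k(e^y-1)\}\,\Lambda(dy)\qquad\text{for all }k\ge0 .$$
Take for $\Lambda$ the image of $dt/(1-t)^2$ on $(0,1)$ under $y=\log t$. For an integer $k\ge0$, the right side is
$$\int_0^1\frac{t^k-1-k(t-1)}{(1-t)^2}\,dt=\int_0^1\sum_{j=1}^{k-1}(k-j)t^{j-1}\,dt=kH_k-k .$$
Setting $W=e^Y$ yields the fact on which the construction rests.

**Lemma 3.** *There is a positive random variable $W$ with $\mathbb EW^k=\exp(kH_k-k)$ for all integers $k\ge0$.*

Let $K\ge2$ be an integer, and put $m=K^{2d}$. Cut $\mathcal X^S$ into $M=K^{d|S|}\le m$ equal cubes, and let $\nu_a$ be the number of examples in cube $a$. Define
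$$T_S=\log M-H_{n-1}+\frac1n\sum_a(\nu_aH_{\nu_a}-1),\qquad g_S^n=(n+1)^{-|S|m}\exp(nT_S).\tag{15}$$
The prefactors cancel in the ratio, so $J(i,j)=T_{ij}-T_i-T_j$.

To see that this score is Bayesian, take independent copies $W_a$ of $W$. Let $p_W$ be the histogram with value $MW_a/\sum_{a'}W_{a'}$ on cube $a$. Since $\sum_a\nu_a=n$, Lemma 3 shows that $g_S^n$ is a constant multiple of
$$\mathbb E\prod_aW_a^{\nu_a}=M^{-n}\,\mathbb E\Big[\Big(\sum_aW_a\Big)^n\prod_{t=1}^np_W(z_t)\Big].$$
This is a mixture of i.i.d. histogram laws with respect to a finite measure.

The total mass of the mixing measure is $\int g^n_S$. By (14) and $nH_{n-1}=nH_n-1$,
$$\exp(nT_S)\le e^{1-M/2}\prod_a(M\nu_a/n)^{\nu_a}.$$
The product integrates to at most one over the samples with a given count vector. There are at most $(n+1)^M$ count vectors, and $M\ge2$. Hence the total mass is at most one.

**Example 3.** Let $\nu'_a$ be the counts of the first $n-1$ examples. Since $(k+1)H_{k+1}-kH_k=H_k+1$, the predictive density on cube $a$ is
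$$M\exp(H_{\nu'_a})\Big/\sum_{a'}\exp(H_{\nu'_{a'}}).\tag{16}$$
The Krichevsky-Trofimov weights $0.5,\ 1.5,\ 2.5,\dots$ are thus replaced by $e^{H_k-\gamma}\approx0.561,\ 1.526,\ 2.516,\dots$. The score is still computed in one pass through the data.

### 4.2 Its Error and Risk

Assume that $n\ge3$ and $m\le n/(\log n)^2$. Let $p_a\in[\frac1{2M},\frac2M]$ be the probability of cube $a$ under $f_S$. The following bias calculation is known (Schürmann 2015). From $H_k=\int_0^1\frac{1-t^k}{1-t}dt$ and the binomial law of $\nu'_a$, we get
$$\mathbb EH_{\nu'_a}=\int_{1-p_a}^1\frac{1-x^{n-1}}{1-x}\,dx=H_{n-1}+\log p_a+e_a,\tag{17}$$
where
$$0\le e_a=\int_0^{1-p_a}\frac{x^{n-1}}{1-x}\,dx\le\frac{(1-p_a)^n}{np_a}.$$
For $k\ge1$ we have $kH_k-1=kH_{k-1}$. Hence $\mathbb E(\nu_aH_{\nu_a}-1)=np_a\mathbb EH_{\nu'_a}-(1-p_a)^n$, and
$$\Big|\mathbb ET_S-\int\bar f_S\log\bar f_S\Big|\le\frac Mne^{-n/(2M)}\le\min\Big(\frac mn,\ n^{-1/2}\Big).\tag{18}$$

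For the variance, replace the last example by an independent copy. This changes $nT_S$ by $H_{\nu'_a}-H_{\nu'_{a'}}$, where the two cubes $a,a'$ are independent of the counts $\nu'$.

For a fixed cube, $X=(\nu'_a+1)M/n$ satisfies $\mathbb EX\le3$ and $\mathbb EX^{-1}\le1/(Mp_a)\le2$. Since $(\log X)^2\le X+X^{-1}$ and $|H_k-\log(k+1)|\le1$, we obtain $\mathbb E(H_{\nu'_a}-\log(n/M))^2\le C$. The Efron-Stein inequality gives $\operatorname{Var}T_S\le C/n$. Together with (18),
$$\mathbb E\Big|T_S-\int\bar f_S\log\bar f_S\Big|\le Cn^{-1/2}.\tag{19}$$

For the risk, (16) gives
$$\mathbb ED\big(f_S\|g_S(\cdot\mid Z^{n-1})\big)=D(f_S\|\bar f_S)+\sum_ap_a(\log p_a-\mathbb EH_{\nu'_a})+\mathbb E\log\sum_ae^{H_{\nu'_a}} .$$
By (4), (17) and (14), this is at most
$$2m^{-\alpha}-H_{n-1}+\gamma+\log(n-1+M)\le2m^{-\alpha}+2m/n .$$

Finally, $D(f_S^n\|g_S^n)=n(\int f_S\log f_S-\mathbb ET_S)+|S|\,m\log(n+1)$. Using (4), (18) and (19), and summing over the at most $N^2$ sets $S$, we arrive at the following.

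**Proposition 3.** *If $n\ge3$, $K\ge2$ and $m=K^{2d}\le n/(\log n)^2$, then (15) is a Bayesian score with*
$$\operatorname{risk}(g)\le2N^2\Big(m^{-\alpha}+\frac mn\Big),\qquad\operatorname{red}(g)\le C(nm^{-\alpha}+m\log n),\qquad\operatorname{err}(g)\le C(m^{-\alpha}+n^{-1/2}).$$

If priors of mass exactly one are preferred, the missing mass can be put on the uniform density on one half of $\mathcal X^S$. This matters only when the first $n-1$ examples all lie in that half, which has probability at most $(3/4)^{n-1}$. The logarithms then change by $O(n\log n)$, so the three bounds change by exponentially small amounts.

### 4.3 Weights without a Constraint on Risk

For comparison, we record that other edge weights beat the exponent $\alpha$ when $\alpha<1/2$. The method is the classical quadratic correction (Bickel and Ritov 1988, Birgé and Massart 1995), and we claim no novelty for it.

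Take the largest $m=K^{2d}\le n/(\log n)^2$. Choose an integer $l$ such that $m'=(Kl)^{2d}$ is of order $n^{2/(1+2\alpha)}$. Cut each cube $a$ into $L=l^{d|S|}$ equal subcubes, with conditional probabilities $p_{e|a}$. Then $|Lp_{e|a}-1|\le2m^{-\alpha/2}$. Put $\chi_a=L\sum_ep_{e|a}^2-1$. Apply (4) to the subcubes and use $\Phi(t)=t^2/2+O(|t|^3)$ to obtain
$$\int f_S\log f_S=\int\bar f_S\log\bar f_S+\frac12\sum_ap_a\chi_a+O(m^{-3\alpha/2}+m'^{\,-\alpha}).$$

When $\nu_a\ge2$, let $P_a$ be the fraction of pairs of examples in cube $a$ that share a subcube. Put
$$U_S=\sum_{a:\,\nu_a\ge2}\frac{\nu_a}{2n}(LP_a-1).$$
Given the counts $\nu$, the variables $LP_a-1$ are independent U-statistics with means $\chi_a$ and variances at most $C(1/\nu_a+L/\nu_a^2)$. So the conditional variance of $U_S$ is at most $C(1/n+m'/n^2)$.

The conditional mean of $U_S$ is $\sum_a\nu_a\chi_a/(2n)$ minus the terms with $\nu_a=1$. The full sum is an average of bounded i.i.d. variables with mean $\frac12\sum_ap_a\chi_a$. The omitted terms have expectation at most $Ce^{-(n-1)/(2M)}\le Cn^{-1/2}$. With (19), this bounds the error of $T_S+U_S$ as an estimator of $\int f_S\log f_S$.

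**Proposition 4.** *For $\alpha<1/2$ and large $n$, the weights $(T_{ij}+U_{ij})-(T_i+U_i)-(T_j+U_j)$ have error and loss at most*
$$C\big\{n^{-2\alpha/(1+2\alpha)}+((\log n)^2/n)^{3\alpha/2}\big\}.$$

Both exponents are strictly larger than $\alpha$.

## 5 The Trade-off for the Bayesian Chow-Liu Algorithm

### 5.1 A Given Sample Size

Let $n$ be large, let $n^{-\alpha/(1+\alpha)}\le r\le(\log n)^{-2}$, and let $g$ be a symmetric score with risk at most $r$. Take the smallest admissible $m\ge nr/\theta$. Then $m^{1+\alpha}\ge n/\theta$, $m\le4^dnr/\theta\le\theta n$ and $\bar r_n\le r\le\theta m/n$. So (12) holds, and Proposition 2 gives a loss of at least $c(nr)^{-\alpha}$. Lemma 1 supplies the term $n^{-1/2}$.

Conversely, apply Proposition 3 with the largest $m=K^{2d}\le nr/(4N^2)$. The risk is at most $r/2+C(nr)^{-\alpha}$. This is at most $r$ once $r$ exceeds a sufficiently large constant times $n^{-\alpha/(1+\alpha)}$.

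Finally, suppose only that the risk tends to zero, and let $0<\eta<1/2$. If $\alpha\le1/2$, take the smallest admissible $m\ge n^{1+\eta}$. Then (13) holds for large $n$, and the loss is at least $cn^{-\alpha-\alpha\eta}\ge n^{-\alpha-\eta}$. If $\alpha>1/2$, the same conclusion follows from Lemma 1. We have proved our main result.

**Theorem 1.** *There are constants $c,C,n_0$, depending only on $N,d,s$, such that the following holds whenever $n\ge n_0$ and $Cn^{-\alpha/(1+\alpha)}\le r\le(\log n)^{-2}$.*

*(a) Every symmetric score, and in particular every Bayesian score, with $\operatorname{risk}(g)\le r$ satisfies*
$$N^2\operatorname{err}(g)\ge\operatorname{loss}(g)\ge c\{(nr)^{-\alpha}+n^{-1/2}\}.$$

*(b) Some Bayesian score, with priors depending on $n$ and $r$, has $\operatorname{risk}(g)\le r$, $\operatorname{red}(g)\le Cnr\log n$, and*
$$\operatorname{loss}(g)\le N^2\operatorname{err}(g)\le C\{(nr)^{-\alpha}+n^{-1/2}\}.$$

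*Moreover, if the risks of a sequence of symmetric scores tend to zero, then for every $\eta>0$ their losses are at least $n^{-\alpha-\eta}$ for all large $n$.*

**Example 4.** Let $d=1$ and $s=2/3$. The best risk is of order $n^{-2/5}$, and every Bayesian score that achieves it has loss at least of order $n^{-2/5}$. A loss of order $n^{-1/2}$ can be achieved, and the smallest risk compatible with it is of order $n^{-1/4}$.

Table 1 lists other cases. An entry $e$ stands for a loss of $n^{-e+o(1)}$.

| $s$ | Best with rate-optimal risk | Best with vanishing risk | Attainable by unrestricted weights |
|---|---|---|---|
| 1/4 | 1/5 | 1/4 | 1/3 |
| 1/2 | 1/3 | 1/2 | 1/2 |
| 2/3 | 2/5 | 1/2 | 1/2 |
| 1 | 1/2 | 1/2 | 1/2 |

*Table 1: Loss exponents for $d=1$. The two middle columns refer to Bayesian scores whose priors may depend on $n$.*

### 5.2 Priors Fixed in Advance

Now fix the priors, and let $g^{(k)}$ be the score at sample size $k$. Suppose that $\operatorname{red}(g^{(n)})\le\rho$. For a fixed admissible $m$, averaging (2) over the densities $u_{\sigma,\tau}$ gives $\sum_{k\le n}\bar r_k\le\rho$. All the terms are nonnegative. So at least $n/4$ of the integers $k\in(n/2,n]$ satisfy $\bar r_k\le4\rho/n$.

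If $n^{1/(1+\alpha)}\le\rho\le n/(\log n)^2$, take the smallest admissible $m\ge4\rho/\theta$. For large $n$, condition (12) then holds at each of these sample sizes $k$.

If we know only that $\rho=o(n)$, and $\alpha\le1/2$, take the smallest admissible $m\ge n^{1+\eta}$ with $0<\eta<1/2$. For large $n$, condition (13) then holds at each of these $k$. Proposition 2 and Lemma 1 now give the following.

**Theorem 2.** *Let the priors be independent of the sample size.*

*(a) If $n\ge n_0$ and $\operatorname{red}(g^{(n)})\le\rho$, where $n^{1/(1+\alpha)}\le\rho\le n/(\log n)^2$, then*
$$\operatorname{loss}(g^{(k)})\ge c(\rho^{-\alpha}+n^{-1/2})$$
*for at least $n/4$ sample sizes $k\in(n/2,n]$. The constants $c$ and $n_0$ do not depend on the priors.*

*(b) If $\operatorname{red}(g^{(n)})=o(n)$, then for every $\eta>0$ and all large $n$, we have $\operatorname{loss}(g^{(k)})\ge n^{-\alpha-\eta}$ for at least $n/4$ sample sizes $k\in(n/2,n]$.*

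**Example 5.** For the score of Example 1, part (a) gives a loss of at least
$$cn^{-\alpha/(1+\alpha)}(\log n)^{-\alpha^2/(1+\alpha)}$$
at these sample sizes. This matches the upper bound of Example 1 up to logarithms. The same lower bound holds for all fixed priors whose redundancy satisfies the bound in that example.

By Example 2, part (b) applies to all priors with K-L support on $\mathcal F$. For $\alpha<1/2$, each such choice is polynomially worse, at these sample sizes, than the weights of Proposition 4.

## 6 Concluding Remarks

For Hölder densities with $s\le1$ and values between $1/2$ and $2$, we have reached the following conclusions about the worst case of the Bayesian Chow-Liu algorithm.

1. Among Bayesian measures that predict at the optimal rate, the exponent $\alpha/(1+\alpha)$ attained by Suzuki's mixture cannot be improved.
2. Priors depending on $n$ can raise the exponent to $\min(\alpha,1/2)$, and Theorem 1 gives the exact order of the risk that must be paid.
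3. No Bayesian measures with vanishing risk go further, although other edge weights do when $\alpha<1/2$.
4. These limits hold for every code that ignores the order of the examples.

Two questions are left open. First, we have matched Theorem 2 by fixed priors only at the optimal redundancy, up to logarithms. We do not know whether a single prior can attain the rest of the trade-off at all sample sizes. Second, the densities of Section 3 do not factor over a forest. Our bounds concern the selection of the best approximating forest, and the trade-off may be different when the true density is known to be a forest.
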